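# A SHORT PROOF OF THE GLOBAL CONVERGENCE OF INVERSE ITERATION FOR NONNEGATIVE WEAKLY IRREDUCIBLE TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Sheng and Ni that their inverse iteration converges, from any positive starting vector, to the largest eigenvalue and the positive eigenvector of a nonnegative weakly irreducible tensor. As in their analysis, each step uses an exact positive solution of the inner equation. After a rescaling, all iterates lie between two fixed multiples of the eigenvector, so each step reduces the eigenvalue error by a fixed factor. The only result quoted is the Perron-Frobenius theorem. We also prove that the iteration is well defined and, in the same setting, that it converges quadratically, as Sheng and Ni conjectured.

**Key words:** *nonnegative tensors, inverse iteration, largest eigenvalue, global convergence, quadratic convergence*

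**Mathematics Subject Classification:** *65F15, 15A18, 15A69*

## 1 Introduction

Let $m,n\ge2$, and let $\mathbb R_+^{[m,n]}$ be the set of tensors $\mathcal A=(a_{i_1\dots i_m})$, $1\le i_1,\dots,i_m\le n$, with nonnegative entries. For a vector $\mathbf x$, write

$$\mathcal A\mathbf x^{m-1}=\Big(\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}\Big)_{1\le i\le n},\qquad \mathbf x^{[p]}=(x_i^p)_{1\le i\le n}.$$

Following Qi [14] and Lim [8], we call $(\lambda,\mathbf x)$ an eigenpair if $\mathbf x\ne\mathbf 0$ and $\mathcal A\mathbf x^{m-1}=\lambda\mathbf x^{[m-1]}$. The largest modulus of an eigenvalue is denoted by $\rho=\rho(\mathcal A)$. The tensor is *weakly irreducible* if, for each nonempty proper subset $\Omega$ of $\{1,\dots,n\}$, some nonzero entry $a_{ii_2\dots i_m}$ has $i\in\Omega$ and at least one of $i_2,\dots,i_m$ outside $\Omega$.

The Perron-Frobenius theorem identifies the pair to be computed.

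**Theorem 1.1** ([4, Theorem 4.1]). *If $\mathcal A\in\mathbb R_+^{[m,n]}$ is weakly irreducible, then $\rho$ is an eigenvalue of $\mathcal A$, and it has exactly one positive eigenvector $\mathbf x_*$ of unit length.*

For irreducible nonnegative matrices, Noda [13] proved the convergence of an inverse iteration with variable shifts, and Elsner [3] showed that the rate is quadratic. Jia, Lin and Liu [6] treated inexact versions. For tensors, the available methods include the power method of Ng, Qi and Zhou [12], the Newton-Noda iteration of Liu, Guo and Lin [10], and inverse iterations based on $\mathcal M$-tensor equations [2, 11].

Sheng and Ni [15] introduced another extension of Noda's iteration, recalled below as Algorithm 1. Their main result [15, Theorem 4.4] is its global convergence, and theirs is the only earlier proof of which we are aware. It uses two theorems on $M$-matrices, keeps the iterates away from the boundary of the positive cone by subsequence arguments, and reaches a contradiction through singular values. The two $M$-matrix theorems do not hold as stated (Remark 3.3).

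Our proof replaces this chain by one identity, (4.2), evaluated at two indices. It needs no matrices, derivatives or symmetry assumption, and it gives an explicit convergence factor.

Several of its ingredients are known. Examining an index where a quotient of two vectors is extremal goes back to Collatz [1] and Wielandt [16]. Trapping an orbit between multiples of an eigenvector is standard in nonlinear Perron-Frobenius theory [5, 9]. The closest argument is that of Li and Li [7, Section 2], who use the same rescaling and the linear form of (4.2) for the inverse Dirichlet Laplacian. They bound the quotient of consecutive iterates by commuting linear resolvents, which is not available for tensors. The point here is that (4.2) itself yields the bound.

Section 2 recalls the algorithm, and Section 3 shows that it is well defined. Section 4 proves the main theorem. Section 5, which is not needed for that proof, gives the quadratic rate and the version for $\mathcal Z$-tensors. Section 6 concludes.

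Quotients and inequalities of vectors are taken componentwise, and a scalar in a vector relation stands for a constant vector. The symbols $\max$ and $\min$ refer to the components of a vector, $x_{k,i}$ is the $i$-th component of $\mathbf x_k$, and $\|\cdot\|$ is the Euclidean norm. From now on, $\mathcal A\in\mathbb R_+^{[m,n]}$ is weakly irreducible.

## 2 Inverse Iteration Algorithm

For $\mathbf x>\mathbf 0$, put

$$\mathbf r(\mathbf x)=\frac{\mathcal A\mathbf x^{m-1}}{\mathbf x^{[m-1]}}.$$

Then $\mathbf r(t\mathbf x)=\mathbf r(\mathbf x)$ for $t>0$, and $\mathbf r(\mathbf x_*)=\rho$. Each step of the method in [15] solves the *$\mathcal M$-like equation*

$$\overline\lambda_k\mathbf y_k-\operatorname{Diag}(\mathbf y_k^{[2-m]})\,\mathcal A\mathbf y_k^{m-1}=\mathbf x_k$$

for $\mathbf y_k>\mathbf 0$. After division by $\mathbf y_k$, this reads

$$\mathbf r(\mathbf y_k)=\overline\lambda_k-\frac{\mathbf x_k}{\mathbf y_k}.\tag{2.1}$$

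> **Algorithm 1** (Sheng and Ni [15]). Choose $\mathbf x_0>\mathbf 0$ with $\|\mathbf x_0\|=1$. For $k=0,1,\dots$:
>
> 1. Set $\overline\lambda_k=\max\mathbf r(\mathbf x_k)$ and $\underline\lambda_k=\min\mathbf r(\mathbf x_k)$.
> 2. Find the positive solution $\mathbf y_k$ of (2.1).
> 3. Set $\mathbf x_{k+1}=\mathbf y_k/\|\mathbf y_k\|$.

In practice one stops when $(\overline\lambda_k-\underline\lambda_k)/\overline\lambda_k$ is small. As in [15, Section 4], we study the iteration without this test and with (2.1) holding exactly. If $\mathbf x_0=\mathbf x_*$, then $\overline\lambda_0=\underline\lambda_0=\rho$ and there is nothing to compute.

The analysis rests on the following observation.

**Lemma 2.1.** *Let $\mathbf u,\mathbf v>\mathbf 0$. If $\mathbf u/\mathbf v$ is largest at the index $i$, then $r_i(\mathbf u)\le r_i(\mathbf v)$.*

*Proof.* Scale $\mathbf u$ so that $u_i=v_i$. Then $\mathbf u\le\mathbf v$, so $(\mathcal A\mathbf u^{m-1})_i\le(\mathcal A\mathbf v^{m-1})_i$, while the two denominators are equal. □

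Taking $\mathbf x_*$ as either of the two vectors, we obtain, for every $\mathbf u>\mathbf 0$,

$$r_i(\mathbf u)\le\rho\ \text{ where }\frac{\mathbf u}{\mathbf x_*}\text{ is largest},\qquad r_i(\mathbf u)\ge\rho\ \text{ where }\frac{\mathbf u}{\mathbf x_*}\text{ is smallest}.\tag{2.2}$$

## 3 Solving the $\mathcal M$-Like Equation by Monotone Iteration

We check that step 2 can be carried out. The existence argument adapts the fixed point iteration of Ding and Wei [2] for $\mathcal M$-tensor equations.

**Lemma 3.1.** *If $s>\rho$ and $\mathbf b>\mathbf 0$, then $\mathbf r(\mathbf y)=s-\mathbf b/\mathbf y$ has exactly one positive solution.*

*Proof.* The positive solutions are the positive fixed points of the continuous, order-preserving map $\Phi$ given by

$$\Phi_i(\mathbf y)=\left(\frac{(\mathcal A\mathbf y^{m-1})_i+b_iy_i^{m-2}}{s}\right)^{1/(m-1)}.$$

For $t>0$, the $(m-1)$-th power of $\Phi_i(t\mathbf x_*)/(tx_{*,i})$ equals $(\rho+b_i/(tx_{*,i}))/s$. Hence $\Phi(t\mathbf x_*)\ge t\mathbf x_*$ for small $t$, and $\Phi(T\mathbf x_*)\le T\mathbf x_*$ for large $T>t$. The iterates of $\Phi$ from $t\mathbf x_*$ therefore increase and stay below $T\mathbf x_*$, so they converge to a positive fixed point.

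Let $\mathbf y$ and $\mathbf z$ be positive solutions. At an index where $\mathbf y/\mathbf z$ is largest, Lemma 2.1 gives $s-b_i/y_i\le s-b_i/z_i$, that is, $y_i\le z_i$. Thus $\mathbf y\le\mathbf z$, and $\mathbf y=\mathbf z$ by symmetry. □

**Lemma 3.2.** *If $\mathbf x_0\ne\mathbf x_*$, then every step of Algorithm 1 is uniquely defined, and $\overline\lambda_k>\rho$ for all $k$.*

*Proof.* Suppose that $\mathbf x_k\neq\mathbf x_*$ is a positive unit vector. Let $\mathbf u$ be its multiple with $\min(\mathbf u/\mathbf x_*)=1$. The set $\Omega=\{i:u_i=x_{*,i}\}$ is nonempty and proper, and $u_j>x_{*,j}$ outside it. Weak irreducibility therefore gives $i\in\Omega$ with $(\mathcal A\mathbf u^{m-1})_i>(\mathcal A\mathbf x_*^{m-1})_i$. So $\overline\lambda_k\ge r_i(\mathbf u)>\rho$, and Lemma 3.1 provides a unique $\mathbf y_k>\mathbf 0$.

If $\mathbf x_{k+1}=\mathbf x_*$, then (2.1) would make $\mathbf x_k/\mathbf y_k$ constant, giving $\mathbf x_k=\mathbf x_*$. Hence $\mathbf x_{k+1}\ne\mathbf x_*$, and the lemma follows by induction. □

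**Remark 3.3.** For $s>\rho$ and $\mathbf w>\mathbf 0$, Theorems 2.5 and 3.2 of [15] assert that $s\mathbf I-\mathbf M$ and $s\mathbf I-\mathbf J$ are nonsingular $M$-matrices. Here $M_{ij}=w_i^{2-m}\sum a_{iji_3\dots i_m}w_{i_3}\cdots w_{i_m}$, and $\mathbf J$ is the Jacobian of $\operatorname{Diag}(\mathbf w^{[2-m]})\mathcal A\mathbf w^{m-1}$.

Take $m=n=3$, with nonzero entries

$$a_{123}=a_{132}=a_{212}=a_{221}=a_{313}=a_{331}=\tfrac12 .$$

This tensor is weakly irreducible and has $\rho=1$. At $\mathbf w=(3,33,1)^T$ we have $M_{33}=3/2$, so the first assertion fails for $s=3/2$. The Jacobian of $(w_2w_3/w_1,\,w_1,\,w_1)^T$ at this point sends $(2,1,1)^T$ to $(4,2,2)^T$, so the second fails for $s=2$.

In [15] the second assertion is used to justify Newton's method for (2.1). We make no claim about that inner solver. The results below do not depend on how the positive solution is found.

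## 4 Convergence Analysis

The following statement contains [15, Theorems 4.1 and 4.4].

**Theorem 4.1.** *Let $\mathcal A\in\mathbb R_+^{[m,n]}$ be weakly irreducible, and run Algorithm 1 from any positive unit vector $\mathbf x_0\ne\mathbf x_*$. Then $\overline\lambda_k$ decreases strictly to $\rho$, $\underline\lambda_k$ tends to $\rho$, and the positive vectors $\mathbf x_k$ converge to $\mathbf x_*$. Moreover, with $\alpha=\min(\mathbf x_0/\mathbf x_*)$ and $\beta=\max(\mathbf x_0/\mathbf x_*)$,*

$$0<\overline\lambda_{k+1}-\rho\le\Big(1-\frac\alpha\beta\Big)(\overline\lambda_k-\rho),\qquad k\ge0.\tag{4.1}$$

*Proof.* Put $\varepsilon_k=\overline\lambda_k-\rho$, which is positive by Lemma 3.2. Rescale the iterates by setting $\mathbf u_0=\mathbf x_0$ and $\mathbf u_{k+1}=\varepsilon_k\|\mathbf u_k\|\,\mathbf y_k$. Then $\mathbf x_k=\mathbf u_k/\|\mathbf u_k\|$, and (2.1) becomes

$$\mathbf r(\mathbf u_{k+1})-\rho=\varepsilon_k\Big(1-\frac{\mathbf u_k}{\mathbf u_{k+1}}\Big).\tag{4.2}$$

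By (2.2) and (4.2), we have $u_{k+1,i}\le u_{k,i}$ where $\mathbf u_{k+1}/\mathbf x_*$ is largest, and $u_{k+1,i}\ge u_{k,i}$ where it is smallest. Hence, by induction,

$$\alpha\mathbf x_*\le\mathbf u_k\le\beta\mathbf x_*\qquad\text{for all }k.\tag{4.3}$$

Inserting these bounds in (4.2) gives

$$\Big(1-\frac\beta\alpha\Big)\varepsilon_k\le\mathbf r(\mathbf u_{k+1})-\rho\le\Big(1-\frac\alpha\beta\Big)\varepsilon_k .$$

The right inequality proves (4.1), so $\varepsilon_k$ decreases strictly to $0$. The two inequalities together then give $\mathbf r(\mathbf u_k)\to\rho$, and in particular $\underline\lambda_k\to\rho$.

By (4.3), the sequence $\{\mathbf u_k\}$ is bounded and each of its limit points $\mathbf z$ is positive. Since $\mathbf r(\mathbf z)=\rho$, Theorem 1.1 gives $\mathbf z/\|\mathbf z\|=\mathbf x_*$. Therefore $\mathbf x_k\to\mathbf x_*$. □

## 5 Quadratic Convergence and Weakly Irreducible $\mathcal Z$-Tensors

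Restarting (4.1) at each iterate leads to the rate conjectured in [15, Section 6]. The extra estimate needed, (5.1), is a quantitative version for tensors of the boundedness of super-eigenspaces proved by Gaubert and Gunawardena [5, Theorem 4].

**Theorem 5.1.** *Under the assumptions of Theorem 4.1, there is a constant $C$, depending on $\mathcal A$ and $\mathbf x_0$, such that for all $k\ge0$,*

$$\overline\lambda_{k+1}-\rho\le C(\overline\lambda_k-\rho)^2,\qquad\|\mathbf x_{k+1}-\mathbf x_*\|\le C\|\mathbf x_k-\mathbf x_*\|^2 .$$

*Proof.* Put $p_{ii_2\dots i_m}=a_{ii_2\dots i_m}x_{*,i_2}\cdots x_{*,i_m}/x_{*,i}^{m-1}$. For each $i$, these numbers sum to $\rho$. Let $c$ be the smallest positive value of $p_{ii_2\dots i_m}$ over all indices.

Fix $k$, let $\mathbf q$ be the multiple of $\mathbf x_k/\mathbf x_*$ with smallest component $1$, and relabel the indices so that $1=q_1\le\dots\le q_n$. For $l<n$, weak irreducibility gives a positive $p_{ii_2\dots i_m}$ with $i\le l$ and some $i_j>l$. For this entry the product $q_{i_2}\cdots q_{i_m}$ is at least $q_{l+1}$, and every other such product is at least $1$. Hence

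$$\rho+c(q_{l+1}-1)\le\sum_{j_2,\dots,j_m}p_{ij_2\dots j_m}q_{j_2}\cdots q_{j_m}=r_i(\mathbf x_k)\,q_i^{m-1}\le(\rho+\varepsilon_k)\,q_l^{m-1}.$$

Suppose that $q_l\le1+C_l\varepsilon_k$ with $C_l$ independent of $k$. Then the right side is at most a fixed polynomial in $\varepsilon_k$ with constant term $\rho$. As $0<\varepsilon_k\le\varepsilon_0$, we get $q_{l+1}\le1+C_{l+1}\varepsilon_k$ with $C_{l+1}$ independent of $k$. Starting from $C_1=0$, we reach

$$q_n-1\le C_n\varepsilon_k.\tag{5.1}$$

Now apply (4.1) with $\mathbf x_k$ as the starting vector:

$$\varepsilon_{k+1}\le(1-1/q_n)\,\varepsilon_k\le C_n\varepsilon_k^2 .$$

Since $\mathbf x_k$ and $\mathbf x_*$ are unit vectors, $\min(\mathbf x_k/\mathbf x_*)\le1\le\max(\mathbf x_k/\mathbf x_*)$. Thus $1/q_n\le\mathbf x_k/\mathbf x_*\le q_n$, and so $\|\mathbf x_k-\mathbf x_*\|\le q_n-1\le C_n\varepsilon_k$. Conversely, $\mathbf r$ is Lipschitz on a compact box of positive vectors containing $\mathbf x_*$ and all $\mathbf x_k$, so $\varepsilon_k\le L\|\mathbf x_k-\mathbf x_*\|$ for a constant $L$. Therefore

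$$\|\mathbf x_{k+1}-\mathbf x_*\|\le C_n\varepsilon_{k+1}\le C_n^2\varepsilon_k^2\le C_n^2L^2\|\mathbf x_k-\mathbf x_*\|^2 .\qquad\square$$

**Remark 5.2.** Let $\mathcal B=\mu\mathcal I-\mathcal A$ be a weakly irreducible $\mathcal Z$-tensor, where $\mathcal I$ is the unit tensor. Algorithm 3 of [15] uses the shift $\mu_k=\min(\mathcal B\mathbf x_k^{m-1}/\mathbf x_k^{[m-1]})=\mu-\overline\lambda_k$ and solves

$$\frac{\mathcal B\mathbf y_k^{m-1}}{\mathbf y_k^{[m-1]}}-\mu_k=\frac{\mathbf x_k}{\mathbf y_k},$$

which is (2.1). With exact positive inner solutions, Theorem 4.1 thus shows that $\mu_k$ increases to the smallest real eigenvalue $\mu-\rho$ of $\mathcal B$ and that $\mathbf x_k\to\mathbf x_*$. This recovers [15, Theorem 5.1], and Theorem 5.1 above adds the quadratic rate.

## 6 Conclusions

For a nonnegative weakly irreducible tensor, the global convergence of the Sheng-Ni iteration follows from the identity (4.2). Its sign at two extremal indices confines the rescaled iterates to a fixed order interval, and that interval in turn gives geometric decay of the error. One further estimate gives quadratic convergence. For $m=2$ these results reduce to those of Noda and Elsner. All of them concern exact positive solutions of the inner equation, and we have not analyzed inexact inner solves.
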